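\documentclass[reqno]{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M_1}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title[A short proof of propagation of chaos]
{A short proof of uniform in time propagation of chaos for noisy mean-field coupled maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ particles on the circle, moved by a Lipschitz map and a Lipschitz
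mean-field interaction, and perturbed by independent additive noise with density
larger than $c>0$. We assume that $1-c$ times the sum of the Lipschitz constants is
less than one. We give a short, self-contained proof of the theorems of Tenaglia and
Tanzi for this system. The transfer operator preserves a sub-Gaussian class and
contracts the Dobrushin-Wasserstein distance, with constants independent of $N$. The
law of the particles follows the tensorized self-consistent evolution, up to an
exponentially decaying initial error and an error $O(N^{-1/2})$. The same holds in
total variation for marginals of fixed dimension, at positive times, if the noise
density has bounded variation. The proof estimates the deterministic step and the
noise separately, and obtains both comparisons from one inequality. It also shows
that bounded variation is not needed for qualitative uniform-in-time propagation of
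chaos in total variation, from exchangeable and asymptotically independent initial
data.
\end{abstract}

\maketitle

In a mean-field system each unit feels the others only through an average. When the
units are numerous this average should be nearly deterministic, and units that start
out nearly independent should remain so. This phenomenon is called propagation of
chaos \cite{Sznitman}. For coupled maps, the limiting law of one unit evolves under
a nonlinear operator, the self-consistent transfer operator
\cite{Galatolo,TanziReview}.

In discrete time, quantitative comparisons between a particle system and its limit
have been obtained by Del Moral and Rio \cite{DelMoralRio} and by Vuckovic
\cite{Vuckovic}, among others. Tenaglia and Tanzi \cite{TT} studied the full
$N$-dimensional transfer operator of the chain
\[
x_i^{n+1}=f(x_i^n)+\frac1N\sum_{j=1}^N h(x_i^n,x_j^n)+\omega_i^n \mod 1,
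\qquad i=1,\dots,N,
\]
where $f$ and $h$ are Lipschitz and the noise is i.i.d.\ with a density $p$ whose
lower bound is large enough in terms of $f$ and $h$. The purpose of this note is to
give a simpler proof of all their main results.

Under Hypothesis \ref{hyp} below, which is implied by theirs, Theorem \ref{thm1}
gives the contraction of the transfer operator and an invariant sub-Gaussian class.
Theorem \ref{thm2} places the stationary measure within $O(N^{-1/2})$ of the product
of the self-consistent equilibrium. Theorem \ref{thm3} compares the two evolutions
at all times in the Dobrushin-Wasserstein distance and, if $p$ has bounded
variation, at positive times in total variation for marginals. Corollary \ref{cor}
is the resulting propagation of chaos for exchangeable, asymptotically independent
initial data.

The proof in \cite{TT} works with the transition kernel as a whole. This kernel is a
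product measure, all $N$ factors of which change when a single particle is moved.
Kernels are therefore compared through chains of intermediate product measures. This
is done once for the contraction, once for the error $O(N^{-1/2})$, and twice more
for total variation. A concentration inequality for product measures is also invoked
twice.

We instead cut each time step into a deterministic map, which carries all the
interaction, and a convolution, which carries all the randomness. Moving one
coordinate then affects just one factor of the convolution, so the noise is handled
by a computation in one variable (Lemma \ref{noise}). The map is handled by the
chain rule for Lipschitz constants (Lemma \ref{map}). The two evolutions are
compared only once, \emph{before} the noise acts, by a second moment computation
(Lemma \ref{compare}). The Wasserstein and total variation estimates are this one
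comparison, applied to two kinds of smoothed observables. No intermediate measures
or couplings of the dynamics are constructed, and no concentration theorem is
quoted. Since the regularity of $p$ enters only through the last convolution, an
approximation also removes the bounded variation assumption from the corollary.

The ingredients have earlier sources. From \cite{TT} we keep the splitting
$p=c+(p-c)$, the estimate \eqref{dual} as the route to Theorem \ref{thm1}, the
two-term estimate for the self-consistent operator, and the recursion in time.
Writing a transfer operator with additive noise as a push-forward followed by a
convolution is standard; see \cite{Galatolo} for the self-consistent case. Tracking
coordinatewise Lipschitz constants is Dobrushin's method \cite{Dobrushin}, and
preservation of Gaussian concentration has a counterpart for probabilistic cellular
automata \cite{CRU}. Lemma \ref{noise}(c) is Azuma's argument \cite{Azuma}, and the
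second moment computation is the classical one in \cite{Sznitman}. Bounds on total
variation after a convolution by a Wasserstein distance before it appear in
\cite{PW,CW}. Our contribution is to arrange these so that one comparison suffices.

Section \ref{sec1} contains the hypothesis and the statements. Theorems \ref{thm1}
and \ref{thm2} are proved in Sections \ref{sec2} and \ref{sec3}. Section \ref{sec4}
treats Theorem \ref{thm3} and Corollary \ref{cor}.

\section{Hypothesis and main results}\label{sec1}

We equip $\T=\R/\mathbb Z$ with the arc-length distance $d$, for which it has
diameter $1/2$, and write $\M(\T^N)$ for the Borel probability measures on $\T^N$.
For $g\colon\T^N\to\R$, let $\Lip_i(g)$ be the supremum of
$|g(x)-g(y)|/d(x_i,y_i)$ over pairs $x\ne y$ that differ only in coordinate $i$.
The triangle inequality gives
\begin{equation}\label{triangle}
|g(x)-g(y)|\le\sum_{i=1}^N\Lip_i(g)\,d(x_i,y_i)\qquad\forall x,y\in\T^N.
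\end{equation}

\begin{hypothesis}\label{hyp}
The functions $f\colon\T\to\R$ and $h\colon\T^2\to\R$ are Lipschitz, and the
variables $\omega_i^n$ are i.i.d.\ with a density $p$ on $\T$ such that $p>c>0$. With
$\alpha:=\Lip(f)+\Lip_1(h)$ and $\beta:=\Lip_2(h)$, we have
\[
\kappa:=(1-c)(\alpha+\beta)<1.
\]
\end{hypothesis}

Note that $c<1$, since $p$ has integral one. In \cite{TT} it is assumed that
$\kappa<\sqrt3/2$; there, as here, that threshold serves only to normalize the
sub-Gaussian constant.

For $\nu\in\M(\T)$ and $x\in\T^N$, put
\[
a_\nu(u):=f(u)+\int h(u,v)\,d\nu(v),\qquad m_x:=\frac1N\sum_{j=1}^N\delta_{x_j}.
\]
The transfer operator of the chain and the self-consistent transfer operator are
\begin{align*}
\cP_N\mu(dy)&=\Big(\int\prod_{j=1}^N p\big(y_j-a_{m_x}(x_j)\big)\,d\mu(x)\Big)dy,
&&\mu\in\M(\T^N),\\
\cP\nu(dy)&=\Big(\int p\big(y-a_\nu(u)\big)\,d\nu(u)\Big)dy, &&\nu\in\M(\T).
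\end{align*}
For $r=1,2$, write $[g]_r:=\big(\sum_i\Lip_i(g)^r\big)^{1/r}$. The
Dobrushin-Wasserstein distance is
\[
W_N^1(\mu,\mu'):=\sup_{[g]_1\le1}\int g\,d(\mu-\mu').
\]
By \eqref{triangle}, it lies between $1/N$ times and one times the Kantorovich
distance for the metric $\sum_i d(x_i,y_i)$. Hence it metrizes weak convergence and
makes $\M(\T^N)$ compact, and so complete.

\begin{definition}\label{subg}
A measure $\mu\in\M(\T^N)$ is \emph{$\sigma^2$-sub-Gaussian} if, for every Lipschitz
$g\colon\T^N\to\R$,
\[
\int e^g\,d\mu\le\exp\Big(\int g\,d\mu+\frac{\sigma^2}2[g]_2^2\Big).
\]
\end{definition}

On replacing $g$ by $\lambda g$, one sees that $\sigma^2=1$ gives the sub-Gaussian
measures of \cite{TT}.

\begin{theorem}\label{thm1}
Assume Hypothesis \ref{hyp}, and let $N\ge2$ and
$\sigma^2\ge\frac1{4(1-\kappa^2)}$; if $\kappa\le\sqrt3/2$, one may take
$\sigma^2=1$. Then $\cP_N$ preserves the class of $\sigma^2$-sub-Gaussian measures,
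and
\begin{equation}\label{contraction}
W_N^1(\cP_N\mu,\cP_N\mu')\le\kappa\,W_N^1(\mu,\mu')\qquad\forall\mu,\mu'\in\M(\T^N).
\end{equation}
It has exactly one fixed point $\rho_N$, and $\rho_N$ is $\sigma^2$-sub-Gaussian.
\end{theorem}

For the next two statements, set
\[
C_*:=\frac{(1-c)\beta}{2(1-\kappa)},\qquad
B_{C,N}(\nu):=\big\{\mu\in\M(\T^N): W_N^1(\mu,\nu^{\otimes N})\le CN^{-1/2}\big\}.
\]

\begin{theorem}\label{thm2}
Assume Hypothesis \ref{hyp}.
\begin{enumerate}
\item For all $\nu,\nu'\in\M(\T)$ we have
$W_1^1(\cP\nu,\cP\nu')\le\kappa\,W_1^1(\nu,\nu')$. Consequently $\cP$ has exactly
one fixed point $\rho$.
\item For all $N\ge2$ and $C\ge C_*$ we have
$\cP_NB_{C,N}(\rho)\subset B_{C,N}(\rho)$. Moreover,
\[
W_N^1(\rho_N,\rho^{\otimes N})\le C_*N^{-1/2}.
\]
\end{enumerate}
\end{theorem}

We denote by $\pi_{[k]}\mu$ the marginal of $\mu$ on the first $k$ coordinates, and
abbreviate $\pi_{[1]}$ to $\pi_1$. We use the normalization
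$\|\mu-\mu'\|_{TV}=\frac12\sup_{|g|\le1}\int g\,d(\mu-\mu')$. If
$p\in\operatorname{BV}(\T)$, then $\Var(p)$ is its variation around the circle.

\begin{theorem}\label{thm3}
Assume Hypothesis \ref{hyp}. Let $N\ge2$, $\mu\in\M(\T^N)$ and $\nu\in\M(\T)$. Then,
for all $n\ge0$,
\begin{equation}\label{mainW}
W_N^1\big(\cP_N^n\mu,(\cP^n\nu)^{\otimes N}\big)\le
R_n:=\kappa^n\,W_N^1(\mu,\nu^{\otimes N})+C_*N^{-1/2}.
\end{equation}
If also $p\in\operatorname{BV}(\T)$, then, for all $n\ge1$ and $1\le k\le N$,
\begin{equation}\label{mainTV}
\big\|\pi_{[k]}\cP_N^n\mu-(\cP^n\nu)^{\otimes k}\big\|_{TV}
\le\frac{k\Var(p)}{2(1-c)}\,R_n.
\end{equation}
\end{theorem}

Theorems 1.2, 1.3 and 1.5 of \cite{TT} are the cases $\sigma^2=1$, $C=2C_*$, and
$\nu=\pi_1\mu$ with $\mu$ exchangeable, of the three theorems above. Here
\emph{exchangeable} means invariant under permutations of the coordinates. For
\eqref{mainTV}, note that $\kappa^n/(1-c)=(\alpha+\beta)\kappa^{n-1}$. The following
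statement contains Corollary 1.6 of \cite{TT}.

\begin{corollary}\label{cor}
Assume Hypothesis \ref{hyp}. For $N\ge2$, let $\mu^{(N)}\in\M(\T^N)$ be
exchangeable, put $\nu^{(N)}:=\pi_1\mu^{(N)}$, and suppose that
$W_2^1\big(\pi_{[2]}\mu^{(N)},(\nu^{(N)})^{\otimes2}\big)\to0$ as $N\to\infty$. Then
\[
\sup_{n\ge0}W_N^1\big(\cP_N^n\mu^{(N)},(\cP^n\nu^{(N)})^{\otimes N}\big)\to0,
\]
and, for each fixed $k$, whether or not $p$ has bounded variation,
\[
\sup_{n\ge1}\big\|\pi_{[k]}\cP_N^n\mu^{(N)}-(\cP^n\nu^{(N)})^{\otimes k}\big\|_{TV}\to0.
\]
\end{corollary}

\section{Proof of Theorem \ref{thm1}}\label{sec2}

For $N\ge1$, define maps $\Phi,\Phi_\nu\colon\T^N\to\T^N$ and an operator $S$ by
\[
\Phi(x)_j:=a_{m_x}(x_j),\qquad \Phi_\nu(x)_j:=a_\nu(x_j)\pmod 1,\qquad
Sg(x):=\int g(x+\omega)\prod_{j=1}^Np(\omega_j)\,d\omega.
\]
Then, for bounded Borel $g$,
\begin{equation}\label{factor}
\int g\,d\cP_N\mu=\int (Sg)\circ\Phi\,d\mu,\qquad
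\int g\,d(\cP\nu)^{\otimes N}=\int (Sg)\circ\Phi_\nu\,d\nu^{\otimes N}.
\end{equation}
The operator $S$ is the same in both identities. We estimate it first.

\begin{lemma}\label{noise}
Let $g\colon\T^N\to\R$ be bounded and Borel.
\begin{itemize}
\item[(a)] If $g$ is Lipschitz, then $\Lip_i(Sg)\le(1-c)\Lip_i(g)$ for every $i$.
\item[(b)] If $p\in\operatorname{BV}(\T)$, then $\Lip_i(Sg)\le\Var(p)\sup|g|$ for
every $i$.
\item[(c)] If $g$ is Lipschitz, then $S(e^g)\le\exp\big(Sg+[g]_2^2/8\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $S=S_1\cdots S_N$, where $S_ig(x):=\int_\T g(x+te_i)p(t)\,dt$. The $S_j$
commute and, being averages of translations, increase no $\Lip_i$. Thus
$\Lip_i(Sg)\le\Lip_i(S_ig)$. Freeze the other coordinates, and regard $g$ as a
function of $u=x_i$ alone. Then
\[
S_ig(u)=c\int g(t)\,dt+\int g(u+t)\,(p(t)-c)\,dt=\int g(t)\,p(t-u)\,dt.
\]
The middle expression gives (a), since its first term is constant and $p-c$ is
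nonnegative with integral $1-c$. The last expression gives (b), by the elementary
bound $\int|p(t-u)-p(t-u')|\,dt\le\Var(p)\,d(u,u')$.

For (c), let $\omega$ have density $p$. The variable $Z=g(u+\omega)-S_ig(u)$ is
centred, and $|Z|\le b:=\Lip_i(g)/2$. Bounding the exponential on $[-b,b]$ by its
chord, we get $\E e^Z\le\cosh b\le e^{b^2/2}$, that is,
\[
S_i(e^g)\le\exp\big(S_ig+\Lip_i(g)^2/8\big).
\]
Apply this for $i=1,\dots,N$ in turn, with $S_{i-1}\cdots S_1g$ in place of $g$.
\end{proof}

Next we estimate $\Phi$, using the following consequence of the definitions:
\begin{equation}\label{drift}
|a_\nu(u)-a_{\nu'}(u')|\le\alpha\,d(u,u')+\beta\,W_1^1(\nu,\nu').
\end{equation}

\begin{lemma}\label{map}
For Lipschitz $G\colon\T^N\to\R$ and $r=1,2$, we have
$[G\circ\Phi]_r\le(\alpha+\beta)[G]_r$.
\end{lemma}

\begin{proof}
If $x$ and $y$ differ only in coordinate $i$, then
$W_1^1(m_x,m_y)\le d(x_i,y_i)/N$. So \eqref{triangle} and \eqref{drift} give
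\[
\Lip_i(G\circ\Phi)\le\alpha\Lip_i(G)+\beta\cdot\frac1N\sum_{j=1}^N\Lip_j(G).
\]
Take $\ell^r$ norms in $i$. Replacing every entry of a vector by the mean of its
entries does not increase its $\ell^r$ norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $g$ be Lipschitz and $F:=(Sg)\circ\Phi$. Lemmas \ref{noise}(a) and \ref{map} give
\begin{equation}\label{dual}
[F]_r\le\kappa\,[g]_r,\qquad r=1,2.
\end{equation}
Since $\int g\,d\cP_N\mu=\int F\,d\mu$, the case $r=1$ yields \eqref{contraction}.
If $\mu$ is $\sigma^2$-sub-Gaussian, then \eqref{factor}, Lemma \ref{noise}(c) and
the case $r=2$ yield
\[
\int e^g\,d\cP_N\mu\le e^{[g]_2^2/8}\int e^F\,d\mu
\le\exp\Big(\int g\,d\cP_N\mu+\frac{\kappa^2\sigma^2+1/4}{2}\,[g]_2^2\Big),
\]
and $\kappa^2\sigma^2+1/4\le\sigma^2$ by the choice of $\sigma$. Finally, the
$\sigma^2$-sub-Gaussian class is weakly closed and contains the Dirac masses. Being
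invariant, it contains the unique fixed point provided by Banach's theorem.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

The next lemma is the only comparison we make between the particle system and its
limit. The noise does not appear in it.

\begin{lemma}\label{compare}
For $\mu\in\M(\T^N)$, $\nu\in\M(\T)$ and Lipschitz $G\colon\T^N\to\R$,
\[
\int G\circ\Phi\,d\mu-\int G\circ\Phi_\nu\,d\nu^{\otimes N}
\le[G]_1\Big((\alpha+\beta)\,W_N^1(\mu,\nu^{\otimes N})+\frac\beta{2\sqrt N}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{map}, replacing $\mu$ by $\nu^{\otimes N}$ in the first integral costs
at most the first term on the right. By \eqref{triangle}, it remains to show that
$\E|a_{m_X}(X_i)-a_\nu(X_i)|\le\beta/(2\sqrt N)$ for each $i$, where $X$ has law
$\nu^{\otimes N}$. Write
\[
a_{m_X}(X_i)-a_\nu(X_i)=\frac1N\sum_{j=1}^NZ_j,\qquad
Z_j:=h(X_i,X_j)-\int h(X_i,v)\,d\nu(v),
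\]
so that $|Z_j|\le\beta/2$. For $j\ne i$, the variable $Z_j$ has mean zero given
$(X_l)_{l\ne j}$, and these coordinates determine every other $Z_l$. Of two distinct
indices at least one differs from $i$, so $Z_1,\dots,Z_N$ are pairwise orthogonal.
Their average therefore has $L^2$ norm at most $\beta/(2\sqrt N)$.
\end{proof}

Take $G=Sg$ with $[g]_1\le1$. By \eqref{factor} and Lemma \ref{noise}(a),
\begin{equation}\label{onestep}
W_N^1\big(\cP_N\mu,(\cP\nu)^{\otimes N}\big)
\le\kappa\,W_N^1(\mu,\nu^{\otimes N})+(1-\kappa)\,C_*N^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm2}]\leavevmode

\textbf{Step 1: the self-consistent operator.}
Let $g\colon\T\to\R$ be $1$-Lipschitz. Then $G=Sg$ is $(1-c)$-Lipschitz, and
\eqref{factor} with $N=1$ and \eqref{drift} give
\[
\int g\,d(\cP\nu-\cP\nu')
=\int G\circ a_\nu\,d(\nu-\nu')+\int(G\circ a_\nu-G\circ a_{\nu'})\,d\nu'
\le(1-c)(\alpha+\beta)\,W_1^1(\nu,\nu').
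\]
Banach's theorem now provides $\rho$.

\textbf{Step 2: the invariant balls.}
Put $\nu=\rho$ in \eqref{onestep}. The inclusion follows because
$\kappa C+(1-\kappa)C_*\le C$. The bound on $\rho_N$ follows by taking $\mu=\rho_N$
and rearranging.
\end{proof}

\section{Propagation of chaos}\label{sec4}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\mu_n=\cP_N^n\mu$ and $\nu_n=\cP^n\nu$. Since
$R_n=\kappa R_{n-1}+(1-\kappa)C_*N^{-1/2}$, induction on \eqref{onestep} gives
\eqref{mainW}. Inserting \eqref{mainW} at time $n-1$ into Lemma \ref{compare}, we
obtain, for $n\ge1$ and Lipschitz $G$,
\begin{equation}\label{prenoise}
\int G\circ\Phi\,d\mu_{n-1}-\int G\circ\Phi_{\nu_{n-1}}\,d\nu_{n-1}^{\otimes N}
\le\frac{[G]_1}{1-c}\,R_n.
\end{equation}
Let $g$ be a Borel function of the first $k$ coordinates with $|g|\le1$. Then $Sg$
depends only on these coordinates, so $[Sg]_1\le k\Var(p)$ by Lemma \ref{noise}(b).
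For $G=Sg$, the left side of \eqref{prenoise} is
$\int g\,d(\mu_n-\nu_n^{\otimes N})$. This proves \eqref{mainTV}.
\end{proof}

The three theorems are now proved. For the corollary we need a fact about the initial
data, which does not involve the dynamics. Equivalences of this kind are classical
\cite[Proposition 2.2]{Sznitman}, and quantitative forms are due to Hauray and
Mischler \cite{HM}. We include a direct proof for the circle.

\begin{lemma}\label{initial}
If $N\ge2$, $\mu\in\M(\T^N)$ is exchangeable and $\nu=\pi_1\mu$, then
\[
W_N^1(\mu,\nu^{\otimes N})^2\le\frac1{2N}+4\,W_2^1(\pi_{[2]}\mu,\nu^{\otimes2}).
\]
\end{lemma}

\begin{proof}
Averaging over permutations, we may restrict the supremum defining
$W_N^1(\mu,\nu^{\otimes N})$ to symmetric $g$ with $\Lip_i(g)\le1/N$ for all $i$.
Given $s\in[0,1)$, represent the coordinates of $x$ and of $y$ in $[s,s+1)$ and sort
them increasingly, as $x_{(i)}$ and $y_{(i)}$. With $I$ denoting the arc $[s,s+t)$,
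\[
|g(x)-g(y)|\le\frac1N\sum_{i=1}^N|x_{(i)}-y_{(i)}|=\int_0^1|m_x(I)-m_y(I)|\,dt.
\]
The equality holds because, for each $t$, no two of the differences
$\mathbf 1_I(x_{(i)})-\mathbf 1_I(y_{(i)})$ have opposite signs.

Now take $X\sim\mu$, $Y\sim\nu^{\otimes N}$ and $s,t$ uniform on $[0,1)$, all
independent. Given $I$, the variables $m_X(I)$ and $m_Y(I)$ are independent with the
same mean. Adding their conditional variances gives
\[
W_N^1(\mu,\nu^{\otimes N})^2\le\E|m_X(I)-m_Y(I)|^2
\le\frac1{2N}+\frac{N-1}N\int\varphi\,d(\pi_{[2]}\mu-\nu^{\otimes2}),
\]
where $\varphi(u,v):=\mathbb P(u\in I,\ v\in I)$. Each endpoint of $I$ is uniform on
$\T$, so $I$ separates $u$ from $u'$ with probability at most $2d(u,u')$. Hence
$[\varphi]_1\le4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm3} to $\mu^{(N)}$ and $\nu^{(N)}$. We have $R_n\le R_0$, and
$R_0\to0$ as $N\to\infty$ by Lemma \ref{initial}. This gives the first limit, and
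also the second if $p\in\operatorname{BV}(\T)$.

For general $p$, let $\tilde p$ be a smooth probability density on $\T$, and define
$\tilde S$ from $\tilde p$ as $S$ was defined from $p$. Let $g$ be a Borel function
of the first $k$ coordinates with $|g|\le1$. Then
\[
\sup|Sg-\tilde Sg|\le\|p^{\otimes k}-\tilde p^{\otimes k}\|_{L^1}\le k\|p-\tilde p\|_{L^1}.
\]
Also $[\tilde Sg]_1\le k\Var(\tilde p)$, since the proof of Lemma \ref{noise}(b)
uses no lower bound on the density. Taking $G=\tilde Sg$ in \eqref{prenoise} and
using \eqref{factor}, we find
\[
\sup_{n\ge1}\big\|\pi_{[k]}\cP_N^n\mu^{(N)}-(\cP^n\nu^{(N)})^{\otimes k}\big\|_{TV}
\le k\|p-\tilde p\|_{L^1}+\frac{k\Var(\tilde p)}{2(1-c)}\,R_0.
\]
Let $N\to\infty$, and then let $\tilde p\to p$ in $L^1$.
\end{proof}

\end{document}
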